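# Galois Groups of Equilibria in Mixed Models of Flow Distribution with BPR Costs of Integer Degree

Claude

*Autonomous unpublished manuscript*

**Abstract**—We study when the equilibrium in a mixed Beckmann–stable dynamics model can be written in radicals. The Beckmann edges have BPR costs with positive integer exponents, and their free-flow times and congestion coefficients are treated as variables. On every open parameter region with fixed used routes and saturated edges, we find the algebraic degree and the Galois group of the equilibrium flows on the Beckmann edges. The network and the demands are arbitrary. The group is a product of symmetric groups and reflection groups $G(g,1,m)$ and $G(g,g,m)$, and the nonsymmetric factors require capacitated edges. For the quartic Beckmann model with one source–sink pair, a formula in radicals exists exactly when the used subnetwork is a chain of single edges and pairs of parallel paths. In the heavy traffic limit of the one-pair Beckmann model with a common exponent of at least three, such a formula exists exactly when the used subnetwork is series-parallel.

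**Keywords:** equilibrium distribution of flows, mixed model, BPR function, algebraic degree, Galois group, series-parallel network.

## 1. INTRODUCTION

Equilibria in the Beckmann model [1] and in the stable dynamics model [2] are solutions of convex optimization problems. The same holds for the mixed model, which has edges of both kinds. Gasnikov, Gasnikova, and Nesterov [3] solve this model by a dual mirror descent method. They point out that, for the usual quartic BPR costs, every step can be written explicitly by Ferrari's formula. It is natural to ask for which networks the equilibrium itself is given by such a formula.

We answer this question by computing the Galois group of the equilibrium as a function of the cost parameters, for arbitrary positive integer exponents. The Beckmann edges split into blocks, and the rank $r$ of a block counts the independent ways of rerouting traffic in it. With quartic costs, every flow in a block has degree $4^r$. The group of the block is the full symmetric group, unless traffic can be shifted to uncongested capacitated edges so that all flows in the block change in proportion. In that case it is a wreath product, which is still solvable for $r=2$. Thus the mixed model has explicitly solvable cases that the Beckmann model lacks. Unequal exponents produce a third family of groups.

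For piecewise affine costs, equilibria can be computed exactly as functions of the demand [4]. For quartic costs, even three-route examples are certified by interval arithmetic [5]. Bajaj [6] used Galois theory to rule out formulas for the Weber problem. Algebraic degrees of generic polynomial optimization problems were found in [7]. The closest results are Esterov's theorem on solvability of general sparse systems [8] and the work of Esterov and Lang [9], where wreath products and their proper subgroups appear. These results require independent coefficients for all monomials. They do not apply to equilibrium equations, in which one edge parameter enters many monomials of several equations. To our knowledge, Galois groups of traffic equilibria have not been determined before. We follow Harris's strategy [10] of combining transitivity on pairs with a simple branch point, and we use the tangent hyperplane argument from projective duality [11].

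Section 2 reduces the equilibrium conditions to one polynomial system per block. In Section 3, we find the group of this system and derive consequences for rational data and for dependence on the demand. Section 4 treats the heavy traffic limit. Section 5 contains examples and discusses the scope of the results.

## 2. DESCRIPTION OF THE PROBLEM AND REDUCTION TO BLOCKS

Let $\Gamma=(V,E)$ be a directed graph, possibly with parallel edges. Let $X$ be the set of nonnegative flows on simple routes that meet the demands $d_w$, $w\in W$, and let $\Theta$ be the edge–route incidence matrix. An edge $e\in E'\subseteq E$ has a free-flow time $\bar t_e>0$ and a capacity $\bar f_e$. A Beckmann edge $e\in E\setminus E'$ has the BPR cost

$$\tau_e(f_e)=\bar t_e+a_ef_e^{p_e},\qquad a_e=\gamma\bar t_e/\bar f_e^{\,p_e},$$

where $p_e$ is a positive integer ($p_e=1/\mu$ in [3]). The equilibrium solves the problem

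$$\Psi(f)=\sum_{e\in E}\bar t_ef_e+\sum_{e\in E\setminus E'}\frac{a_ef_e^{p_e+1}}{p_e+1}\to\min_{f\in\Theta X,\ \ f_e\le\bar f_e,\ e\in E'}.\tag{1}$$

Fix the demands and the data of the edges in $E'$ so that (1) is feasible. The positive vector $\omega=(\bar t_e,a_e)_{e\in E\setminus E'}$ is variable. By strict convexity, the equilibrium flows $f_e^*(\omega)$ on the Beckmann edges are unique. A function of $\omega$ is *expressible in radicals* if it is obtained from $\omega$ and complex constants by arithmetic operations and extraction of roots. Using $\bar f_e$ in place of $a_e$ does not change this notion.

For each $\omega$, take a route flow in the relative interior of the optimal set, and record its used routes and saturated edges. This partitions the parameter space into finitely many semialgebraic sets. An open ball $U$ contained in one of them is called a *regime*. Regimes cover all parameters except a nowhere dense set.

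Fix a regime. Consider the changes $\delta$ of edge flows caused by rerouting among used routes, with the demands and the flows on saturated edges held fixed. Let $L$ be the linear space of their Beckmann parts. Optimality gives

$$\sum_{e\in E\setminus E'}\tau_e(f_e^*)\delta_e+\sum_{e\in E'}\bar t_e\delta_e=0.\tag{2}$$

In particular, the second sum depends only on the Beckmann part of $\delta$. It defines a linear form $\lambda$ on $L$ that is independent of $\omega$.

Discard the edges on which $L$ vanishes, since their flows are constant on $U$. Take the finest partition of the remaining Beckmann edges such that $L=\bigoplus_BL_B$ with $L_B\subseteq\mathbb R^B$. Its parts are the *blocks*, and $r=\dim L_B$ is the *rank* of $B$.

For one source–sink pair, the used subgraph is acyclic and all routes in it are used. Delete its saturated edges and contract its other edges from $E'$. Then $L$ is the space of circulations of the resulting graph. The blocks are its 2-connected components, with loops included and bridges discarded, and $r$ is the cyclomatic number.

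Fix a block $B$ with $n$ edges. Its flows lie in a fixed translate of $L_B$, which we parametrize as

$$f_e(x)=b_e+l_e(x),\qquad x\in\mathbb R^r,\quad e\in B,$$

with nonzero rational linear forms $l_e$. Write $\operatorname{rk}Z$ for the rank of $\{l_e\}_{e\in Z}$. Since $B$ cannot be split further, it is *connected*, that is,

$$\operatorname{rk}Z+\operatorname{rk}(B\setminus Z)\ge\operatorname{rk}B+1\qquad\text{for }\varnothing\ne Z\subsetneq B.\tag{3}$$

Condition (2) on $L_B$ becomes

$$F(a,x):=\sum_{e\in B}a_ef_e(x)^{p_e}\,l_e=c,\qquad c=-\sum_{e\in B}\bar t_el_e-\lambda|_{L_B}.\tag{4}$$

The affine map $\bar t\mapsto c$ is onto, so we may regard $(a,c)$ as the independent parameters. Flows in $B$ are positive, and hence $\partial F/\partial x$ is positive definite. The equilibrium is therefore an analytic branch of the solution of (4).

Call $B$ *homogeneous* if the functions $f_e$, $e\in B$, have a common zero. In this case we take $b=0$. If $E'=\varnothing$, no block is homogeneous: otherwise $\delta=f^*|_B$ would belong to $L_B$ and violate (2). Set

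$$g=\begin{cases}\gcd\{p_e:e\in B\},&B\text{ is homogeneous},\\1,&\text{otherwise},\end{cases}\qquad N=\max_I\prod_{e\in I}p_e,\qquad m=N/g.$$

Here $I$ ranges over the *bases*, that is, the subsets of $B$ with $|I|=\operatorname{rk}I=r$. Let $C_g$ be the group of $g$th roots of unity.

From now on the variables are complex, and "general" means outside a proper algebraic subset. The next lemma and the analysis of (4) in Section 3 use only (3). The irreducibility in part (c) is known; see [12].

**Lemma 1.** (a) *A diagonal matrix that maps $L_B\otimes\mathbb C$ into itself is scalar.*

(b) *For general $x$, the equalities $f_e(y)^{p_e}=f_e(x)^{p_e}$, $e\in B$, hold if and only if $y\in C_gx$.*

(c) *Let $H(h)=\sum_eh_el_el_e^T$ and $K(h)=\det H(h)$. Then $K$ is irreducible. At a general point of $\{K=0\}$, all derivatives $\partial_eK$ are nonzero, and $\ker H$ is spanned by a vector $v$ with $l_e(v)\ne0$ for all $e$.*

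**Proof.** (a) The spectral projections of the matrix are coordinate projections that preserve $L_B$. Two distinct eigenvalues would therefore split the block.

(b) The equalities mean that $f(y)=Df(x)$, where $D$ is diagonal and $D_e^{p_e}=1$. There are finitely many such $D$. For each of them, the points $x$ that admit such a $y$ form an affine subspace. For general $x$, only matrices preserving the whole space $f(\mathbb C^r)$ occur. By (a), such a matrix is a scalar $\zeta$, and $(\zeta-1)b\in L_B\otimes\mathbb C$. Thus either $\zeta=1$, or the block is homogeneous and $\zeta\in C_g$. The converse is clear.

(c) The Cauchy–Binet formula gives

$$K=\sum_I\det(l_I)^2\prod_{e\in I}h_e.$$

This polynomial is homogeneous and has degree one in each variable. A factorization would split the variables into sets $Z$ and $B\setminus Z$ such that $|I\cap Z|$ is the same for all bases. Then $\operatorname{rk}Z+\operatorname{rk}(B\setminus Z)=r$, contrary to (3).

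The polynomial $\partial_eK=l_e^T(\operatorname{adj}H)l_e$ is nonzero and has smaller degree than $K$. So it is nonzero at a general point of $\{K=0\}$. There $H$ has rank $r-1$ and $\operatorname{adj}H$ is a multiple of $vv^T$, which gives $l_e(v)\ne0$. ∎

## 3. THE GALOIS GROUP OF THE EQUILIBRIUM

Suppose that $C_g$ acts freely on $gm$ points, with orbit representatives $x^{(1)},\dots,x^{(m)}$. The permutations commuting with this action have the form $x^{(i)}\mapsto\zeta_ix^{(\sigma(i))}$. They make up the wreath product $G(g,1,m)=C_g\wr S_m$. The kernel of the character $\chi=\prod_i\zeta_i$ is denoted by $G(g,g,m)$.

We use Poisson's formula [13, Chapter 3]. Let $Q_1,\dots,Q_k$ be forms in $(y,z)\in\mathbb C^{k-1}\times\mathbb C$. Suppose that the resultant $\rho$ of $Q_1(y,0),\dots,Q_{k-1}(y,0)$ is nonzero. Then

$$\operatorname{Res}(Q_1,\dots,Q_k)=\pm\rho^{\deg Q_k}\prod_yQ_k(y,1),\tag{5}$$

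where $y$ runs, with multiplicities, over the common zeros of $Q_1(y,1),\dots,Q_{k-1}(y,1)$.

**Theorem 1.** *Fix a regime and a block $B$. Let $B_0\subseteq B$ consist of the edges with the largest exponent. For every $e\in B$, the flow $f_e^*$ has degree $N$ over $\mathbb C(\omega)$, and the travel time $\tau_e(f_e^*)$ has degree $m$. The Galois group of $f_e^*$ is*

$$G_B=\begin{cases}S_N,&g=1,\\ G(g,1,m),&g>1\text{ and }B_0\text{ is connected and has rank }r,\\ G(g,g,m),&\text{otherwise}.\end{cases}$$

*The Galois group of all the Beckmann flows together is $\prod_BG_B$.*

**Proof.** Consider the polynomial map $\pi(a,x)=(a,F(a,x))$ of $\mathbb C^{n+r}$ into itself. The Galois group $G$ of (4) is the monodromy group of $\pi$ [10].

*Step 1: the number of solutions.* Choose a basis $e_1,\dots,e_r$ greedily, in order of nonincreasing exponents, and put $q_j=p_{e_j}$. The greedy basis has maximum weight, so $N=\prod_jq_j$.

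Use the coordinates $x_j=l_{e_j}(x)$. A form $l_e$ involves only those $x_j$ for which $q_j\ge p_e$. Hence the component $F_j$ has degree at most $q_j$. Let $F_j^0$ be its part of degree $q_j$, and put

$$\mathcal R(a)=\operatorname{Res}(F_1^0,\dots,F_r^0).$$

If $a$ vanishes outside the basis, then $F_j^0=a_{e_j}x_j^{q_j}$. Thus $\mathcal R\not\equiv0$.

Over $\{\mathcal R\ne0\}$, system (4) has no solutions at infinity. There $\pi$ is proper and, by Bézout's theorem, has degree $N$. It is an unramified covering over a dense Zariski open set $O$. The group $G$ is transitive because the source of $\pi$ is irreducible.

The group $C_g$ acts freely on a general fiber and commutes with monodromy. Hence $G\subseteq G(g,1,m)$. If $m=1$, transitivity gives $G=C_g$. This agrees with the theorem, because $m=1$ forces $g=1$ or $r=1$.

*Step 2: transitivity on pairs.* The orbits of $G$ on ordered pairs of solutions correspond to the irreducible components of

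$$\{(a,x,y):F(a,x)=F(a,y),\ \pi(a,x)\in O\}.$$

Each component has dimension $n+r$, and $x$ takes general values on it. Stratify the triples by the set

$$Z=\{e:f_e(x)^{p_e}=f_e(y)^{p_e}\}.$$

Given $Z$ and $x$, the point $y$ varies in a set of dimension at most $r-\operatorname{rk}Z$. Given $x$ and $y$, the equation

$$\sum_{e\notin Z}a_e\bigl(f_e(x)^{p_e}-f_e(y)^{p_e}\bigr)l_e=0$$

imposes $\operatorname{rk}(B\setminus Z)$ independent linear conditions on $a$. The stratum therefore has dimension at most

$$n+2r-\operatorname{rk}Z-\operatorname{rk}(B\setminus Z).$$

By (3), a general point of a component has $Z=B$ or $Z=\varnothing$. In the first case, $y\in C_gx$ by Lemma 1(b). The triples with $Z=\varnothing$ lie in a vector bundle over a Zariski open subset of $\mathbb C^{2r}$. This bundle is irreducible of dimension $n+r$, so it accounts for at most one component. Consequently, $G$ is transitive on the pairs $(x,y)$ with $y\notin C_gx$.

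For general parameters, we have also shown that each $f_e^{p_e}$ separates the $m$ orbits of $C_g$. It is constant on each orbit, while $f_e(\zeta x)=\zeta f_e(x)\neq 0$. Thus $f_e$ takes $N$ distinct values and $\tau_e$ takes $m$. This proves the statements about degrees and shows that the Galois group of $f_e^*$ is $G$. From now on, let $m\ge2$.

*Step 3: a simple branch point.* We have $\partial F/\partial x=H(h)$ with $h_e=p_ea_ef_e(x)^{p_e-1}$. Where all $f_e(x)\ne0$, we may use $(h,x)$ as coordinates. By Lemma 1(c), the equation $K(h)=0$ defines there an irreducible hypersurface $S$ of critical points of $\pi$. At a general point of $S$, the kernel of $d\pi$ is spanned by $(0,v)$. The derivative of $\det d\pi$ along this vector is

$$\sum_e(p_e-1)\,h_e\,\partial_eK(h)\,\frac{l_e(v)}{f_e(x)}.\tag{6}$$

We claim that (6) is nonzero at a general point of $S$. Group the edges into classes with proportional affine functions $f_e$. Within a class, the nonzero functions $l_e(v)/f_e(x)$ coincide. For different classes they have different poles and are linearly independent. It is therefore enough to find a class $A$ for which $K$ does not divide $\sum_{e\in A}(p_e-1)h_e\partial_eK$.

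By comparison of degrees, divisibility means that $\sum_{e\in I\cap A}(p_e-1)$ is the same for all bases $I$. Suppose this holds for the class $A$ of an edge with $p_e\ge2$. If $A\ne B$, then (3) gives $\operatorname{rk}(B\setminus A)=r$. One basis then avoids $A$ and another contains $e$, a contradiction. If $A=B$, then $r=1$, the block is homogeneous, and all exponents are equal. This gives $m=1$, again a contradiction.

Thus $\pi$ has a fold at a general point $(a,x)\in S$: in suitable local coordinates it is $(u,s)\mapsto(u,s^2)$. The closure $\Delta$ of $\pi(S)$ is an irreducible hypersurface.

We next find all critical points above the general point $\pi(a,x)$ of $\Delta$. Let $(a,y)$ be one of them, and let $v'\ne0$ lie in the kernel of the symmetric matrix $\partial F/\partial x$ there. The covector

$$\langle v',dc\rangle-\sum_el_e(v')f_e(y)^{p_e}\,da_e\tag{7}$$

annihilates the image of $d\pi$ at $(a,y)$. Since the point of $\Delta$ is general, $(a,y)$ lies on a component of the critical locus that dominates $\Delta$. By generic smoothness, the tangent space of that component maps onto the tangent space of $\Delta$. Hence (7) is normal to $\Delta$.

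The same holds for the covector built from $(x,v)$, so the two are proportional. After rescaling, $v'=v$. Since all $l_e(v)\ne0$, we get $f_e(y)^{p_e}=f_e(x)^{p_e}$ for every $e$. Lemma 1(b) gives $y\in C_gx$.

The normal to $\Delta$ has a nonzero $c$-component. Therefore $\Delta$ is not a component of $\{\mathcal R(a)=0\}$, and no solution escapes to infinity near a general point of $\Delta$. A small loop around that point exchanges $\zeta x'$ and $\zeta x''$ for all $\zeta\in C_g$, where $x',x''$ are the two solutions near $x$. It fixes all other solutions.

By Step 2, $G$ contains this permutation for every pair $x',x''$ from different orbits. If $g=1$, these are all transpositions, and $G=S_N$. In general, they give all transpositions of the orbit representatives. Their products also give the maps that multiply one orbit by $\zeta$ and another by $\zeta^{-1}$. Hence

$$G(g,g,m)\subseteq G\subseteq G(g,1,m).$$

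It remains to find $\chi(G)$ for $g>1$.

*Step 4: reduction to the resultant.* Let $P=\prod_{i=1}^mx_1^{(i)}$, which is a nonzero algebraic function. The group $G$ acts on $P$ through $\chi$. So $|\chi(G)|$ is the least $k\ge1$ for which $P^k$ is rational in $(a,c)$. Up to sign, $P^g$ is the product of $x_1$ over all $N$ solutions.

If $r=1$, Vieta's formula gives $P^g=\pm c/\mathcal R(a)$. This function has a simple zero, so $|\chi(G)|=g$, as required.

Let $r\ge2$. Homogenize $F_j-c_j$ to degree $q_j$ with a new variable $z$. Formula (5), with $x_1$ as the last form, shows that $\pm\mathcal R(a)P^g$ is the resultant of the homogenized forms restricted to $x_1=0$. These are $r$ forms in $(x_2,\dots,x_r,z)$. Their degrees, and all exponents of $z$ in them, are divisible by $g$.

The resultant of such forms is a $g$th power. To see this, let their coefficients be indeterminates and apply (5). The exponent of $\rho$ is divisible by $g$. The zeros $y$ fall into free $C_g$-orbits, and the last form is constant on each orbit. The product of its values over the orbits is Galois invariant and hence rational. So the resultant is the $g$th power of a rational function, and therefore of a polynomial. Specializing the coefficients gives

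$$P^g=Q(a,c)^g/\mathcal R(a)\tag{8}$$

for some polynomial $Q$.

Suppose that $B_0$ has rank less than $r$ or is disconnected. Then there is a nonempty $J\subsetneq\{1,\dots,r\}$ such that the forms $F_j^0$, $j\in J$, depend only on $x_J$. If $\operatorname{rk}B_0<r$, take the basis edges in $B_0$. Otherwise take those in one part of a splitting of $B_0$. Up to a nonzero constant,

$$\mathcal R=\operatorname{Res}(F_J^0)^{\prod_{j\notin J}q_j}\,\operatorname{Res}\bigl(F^0_{J^c}|_{x_J=0}\bigr)^{\prod_{j\in J}q_j}.$$

Indeed, for such triangular systems with indeterminate coefficients, both sides have the same zeros. The two resultants on the right are irreducible, and their exponents are determined by degrees. Both exponents are divisible by $g$. By (8), $P$ is rational, and $G=G(g,g,m)$.

*Step 5: the remaining case.* Let $B_0$ be connected of rank $r\ge2$, with exponent $p$. Then

$$F^0(a,x)=\sum_{e\in B_0}a_el_e(x)^pl_e.$$

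By (8), it suffices to find a hypersurface on which $\mathcal R$ vanishes to first order. In this step, $a\in\mathbb C^{B_0}$.

The pairs $(a,[x])$ with $F^0(a,x)=0$ and all $l_e(x)\ne0$ form a vector bundle over an open subset of $\mathbb P^{r-1}$. It is irreducible of dimension $|B_0|-1$. Take $h,v$ from Lemma 1(c) for $B_0$, and put $x=v$ and $a_e=h_e/l_e(v)^{p-1}$. This is a point of the bundle at which $\partial F^0/\partial x$ has rank $r-1$. The same then holds at a general point, so $[x]$ is an isolated zero there. The projection of the bundle to the $a$-space is thus dense in a hypersurface $\Sigma\subseteq\{\mathcal R=0\}$.

For general $a\in\Sigma$, this zero is unique. Indeed, on the variety $\{(a,[y]):a\in\Sigma,\ F^0(a,y)=0\}$, the function $\sum_ea_el_e(y)^{p+1}$ vanishes together with its $y$-derivatives. Differentiation along the variety gives

$$\sum_el_e(y)^{p+1}da_e=0.$$

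On every component dominating $\Sigma$, the vector $(l_e(y)^{p+1})_e$ is therefore normal to $\Sigma$. This holds at general points by generic smoothness, and over all smooth points of $\Sigma$ by continuity. For general $a$, all zeros lie on such components. So every zero $y$ can be rescaled to satisfy $l_e(y)^{p+1}=l_e(x)^{p+1}$ for all $e\in B_0$. Lemma 1(b), applied to $B_0$ with exponents $p+1$, gives $[y]=[x]$.

Replace the forms $F_j^0$ by general linear combinations. The first $r-1$ of them then have finitely many common projective zeros, and $[x]$ is a simple one. Continue it to a zero $x(a)$ for nearby $a$, and let $u(a)$ be the value of the last form at $x(a)$. By (5) in a general affine chart, $\mathcal R$ is locally $u$ times a nonvanishing function.

We have $F^0(a,x(a))=u(a)\eta$ for a fixed vector $\eta$. Differentiate this identity and pair it with $x$, which lies in the kernel of the symmetric Jacobian matrix. The result is

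$$\sum_el_e(x)^{p+1}da_e=\langle\eta,x\rangle\,du.$$

Hence $du\ne0$. Thus $\mathcal R$ has a simple zero along $\Sigma$, and $G=G(g,1,m)$.

Finally, different blocks depend on disjoint sets of parameters. Their monodromies can be performed independently, which gives the direct product. ∎

**Corollary 1.** *The Beckmann flows in a regime are expressible in radicals if and only if $m\le4$ for every block. If all exponents equal $p\ge2$, the blocks are described by the following table.*

| Block | Degree of a flow | Group | Solvable for $p=2$ | Solvable for $p=3,4$ | Solvable for $p\ge5$ |
|---|---|---|---|---|---|
| inhomogeneous | $p^r$ | $S_{p^r}$ | $r\le2$ | $r=1$ | never |
| homogeneous | $p^r$ | $C_p\wr S_{p^{r-1}}$ | $r\le3$ | $r\le2$ | $r=1$ |

*For $E'=\varnothing$, one source–sink pair, and $p=4$, the condition means that the used subgraph is a series connection of single edges and pairs of parallel paths.*

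**Proof.** The group $G_B$ maps onto $S_m$ with an abelian kernel, so it is solvable exactly when $m\le4$. Equal exponents give $B_0=B$. For the last statement, there are no homogeneous blocks, and a 2-connected graph with cyclomatic number one is a cycle. ∎

**Corollary 2.** *Let the fixed data be rational, and let $e\in B$. For all rational $\omega\in U$ outside a set of density zero with respect to height, the number $f_e^*(\omega)$ has degree $N$ over $\mathbb Q$, and its Galois group contains $G_B$. If $m\ge5$, this number is not expressible in radicals over $\mathbb Q$. Nor can it be obtained by successively solving equations of degree less than $m$.*

**Proof.** The polynomial $\prod_x(T-f_e(x))$, taken over the solutions of (4), has coefficients in $\mathbb Q(\omega)$. Its Galois group over this field contains $G_B$. By Hilbert's irreducibility theorem, specialization preserves the group outside a thin set, and thin sets have density zero [14, Chapter 3].

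For $m\ge5$, the simple group $A_m$ is therefore a subquotient of the specialized group. In the Galois group of the normal closure of a tower with steps of degree less than $m$, every simple subquotient is a subquotient of $S_{m-1}$. The group $A_m$ is too large for this. ∎

The obstruction remains when the costs are fixed and only the demand varies.

**Corollary 3.** *Let $E'=\varnothing$, let all exponents equal $p$, and let the demands $d$ be rational. Fix $\omega\in U$ with coordinates algebraically independent over $\mathbb Q$. If $e$ belongs to a block with $N=p^r\ge5$, then the flow on $e$ under the demands $\theta d$, for $\theta$ near $1$, has Galois group $A_N$ or $S_N$ over $\mathbb C(\theta)$.*

**Proof.** Rescaling (1) gives

$$f^*(\theta d;\bar t,a)=\theta f^*(d;\theta^{-p}\bar t,a).\tag{9}$$

Put $s=1/\theta$ and consider the system $F(a,x)=s^pc$. By Theorem 1, its group over $\mathbb Q(a,c)(s)$ is $S_N$. Extending the constants to $\mathbb C$ replaces this group by a normal subgroup. It remains to exclude the trivial one.

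Suppose that $x(s)$ is a rational solution. Since $\mathcal R(a)\ne0$, we have $\|x(s)\|=O(1+|s|)$. Thus $x(s)=x^0+sx^1$. The coefficient of $s^p$ gives $F^0(a,x^1)=c$. The coordinates of $(a,x^1)$ are therefore algebraically independent, and so are the numbers $h_e=a_el_e(x^1)^{p-1}$.

The coefficient of $s^{p-1}$, and the coefficient of $s^{p-2}$ paired with $x^1$, give

$$\sum_eh_ef_e(x^0)l_e=0,\qquad\sum_eh_ef_e(x^0)^2=0.$$

The first equation determines $x^0$ as a rational function of $h$ over $\mathbb Q$. The second must then hold identically in $h$. For positive $h$, it says that all $f_e(x^0)$ vanish. The block would be homogeneous, which is impossible for $E'=\varnothing$. ∎

## 4. SOLVABILITY IN THE HEAVY TRAFFIC LIMIT

Let $E'=\varnothing$, let there be one source–sink pair, and let all exponents equal $p$. By (9) and strict convexity, as the demand $d$ grows, the shares $f^*/d$ converge to the unit flow $\varphi(a)$ minimizing $\sum_ea_e\varphi_e^{p+1}$. The free-flow times disappear, so the right-hand side of (4) is no longer a free parameter. This enlarges the class of solvable networks.

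**Theorem 2.** *Let $p\ge3$, and suppose that $\varphi(a)$ has the same support $\Gamma_0$ for all $a$ in an open ball. Then $\varphi$ is expressible in radicals on this ball if and only if $\Gamma_0$ is a two-terminal series-parallel network.*

**Proof.** Edges with costs $a_1f^p$ and $a_2f^p$ in series act as one edge with coefficient $a_1+a_2$. In parallel, they act as one edge with coefficient $(a_1^{-1/p}+a_2^{-1/p})^{-p}$ and split the flow in the ratio $a_1^{-1/p}:a_2^{-1/p}$. This proves sufficiency. For necessity, we reduce to the Wheatstone bridge.

*Step 1: a field attached to a graph.* Call a two-terminal undirected graph $\Lambda$ *admissible* if each edge lies on a simple path between the terminals. Equivalently, the graph $\Lambda^+$ obtained by joining the terminals with a new edge $e_0$ is 2-connected.

Orient the edges arbitrarily. Let $k_\Lambda$ be the field of rational functions on the space of pairs $(\varphi,t)$, where $\varphi$ is a complex unit flow and $t$ is a vector of potential differences. The dimension of this space is the number of edges. Define $a_e=t_e/\varphi_e^p\in k_\Lambda$. Reversing an edge changes $a_e$ at most by a sign.

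These functions are well defined and algebraically independent. To see this, let $\varphi$ be the electrical flow for general positive resistances $h$, and put $t_e=h_e\varphi_e$. Each $\varphi_e$ is nonzero, because it is a rational function of $h$ that is nonzero when a path through $e$ has very small resistances. At this point, a vector in the kernel of the differential of $(\varphi,t)\mapsto a$ satisfies $\delta t_e=ph_e\delta\varphi_e$. Circulations are orthogonal to potential differences, so $\sum_eh_e\delta\varphi_e^2=0$. The real kernel, and hence the complex kernel, is zero.

Thus $k_\Lambda$ is a finite extension of $\mathbb C(a)$. Call $\Lambda$ *solvable* if the normal closure of this extension has a solvable group. The support $\Gamma_0$ is admissible, and its equilibrium is an analytic local inverse of $(\varphi,t)\mapsto a$. So the equilibrium is expressible in radicals exactly when $\Gamma_0$ is solvable.

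*Step 2: minors.* Let $\Lambda$ be solvable, and let an admissible graph $\Lambda'$ arise by deleting or contracting an edge $e$. Consider the valuation of $k_\Lambda$ along $\varphi_e=0$ or $t_e=0$, respectively. Its residue field is $k_{\Lambda'}$.

By Step 1, the other coefficients have algebraically independent residues. Hence the valuation restricts on $\mathbb C(a)$ to the place $a_e=\infty$ or $a_e=0$, with residue field $\mathbb C(a_{e'}:e'\ne e)$. Extend the valuation to the normal closure. The resulting residue extension is Galois and contains $k_{\Lambda'}$. Its group is a quotient of the decomposition group, so $\Lambda'$ is solvable.

If $\Gamma_0$ is not series-parallel, then $\Gamma_0^+$ has a $K_4$ minor containing $e_0$ [15, 16]. A connected minor of a connected matroid can be reached by single deletions and contractions that preserve connectedness [17, Section 4.3]. It is therefore enough to show that the Wheatstone bridge $K_4\setminus e_0$ is not solvable.

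*Step 3: the bridge.* Its flows are $\varphi=(x,1-x,y,1-y,x-y)$, and its equations are

$$a_1x^p+a_5(x-y)^p=a_2(1-x)^p,\qquad a_3y^p-a_5(x-y)^p=a_4(1-y)^p.\tag{10}$$

For $a_5=0$ and general remaining coefficients, there are $p^2$ simple solutions, all with nonzero flows. This is the Bézout number, so the same holds for general $a$. Let $G$ be the monodromy group.

We first show that $G$ is doubly transitive. Normalize $a_5=1$, so that the components of the space of pairs of solutions $(\varphi,\varphi')$ have dimension four. Put $\rho_e=(\varphi'_e/\varphi_e)^p$.

The first equation, written for both solutions, determines $(a_1,a_2)$ if $\rho_1\ne\rho_2$. Otherwise it requires $\rho_1=\rho_2=\rho_5$ and leaves one free parameter. These equalities allow only finitely many $\varphi'$ for each $\varphi$. The second equation behaves in the same way. Hence the pairs for which neither equation degenerates form an irreducible set of dimension four. Those for which exactly one degenerates form a set of dimension at most three.

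If both degenerate, then $\varphi'$ is a multiple of $D\varphi$, where $D$ is diagonal and $D^p=1$. For general $\varphi$, this forces $D$ to preserve the space of vectors $(x,z-x,y,z-y,x-y)$. These five forms are connected, since they make up two minimal dependent triples with a common element. By Lemma 1(a), $D$ is scalar. As both flows have unit value, $\varphi'=\varphi$. So there is exactly one component of distinct pairs, and $G$ is doubly transitive.

Now substitute $x=sX$, $y=sY$, $a_2=s^pc_1$, and $a_4=s^pc_2$ in (10), and divide by $s^p$. At $s=0$ we obtain

$$a_1X^p+a_5(X-Y)^p=c_1,\qquad a_3Y^p-a_5(X-Y)^p=c_2.$$

This is system (4) for the connected homogeneous family $X,Y,X-Y$. By Theorem 1, its group is $C_p\wr S_p$. Some loop therefore permutes $p$ solutions cyclically and fixes the other $p^2-p$. All solutions along this loop are simple, so it induces the same permutation for small $s\ne0$. This permutation belongs to $G$.

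A solvable doubly transitive group acts by affine maps on a finite vector space [18, Chapter 4]. Each of its nonidentity elements thus fixes at most half of the points. Since $p^2-p>p^2/2$ for $p\ge3$, the group $G$ is not solvable. ∎

## 5. FINAL REMARKS

**Remark 1.** All three cases of Theorem 1 occur with four edges. Join the source to the sink by a Beckmann edge followed by two parallel Beckmann edges, which carry flows $x$ and $y$. Add a direct capacitated edge. Suppose that all routes are used and the capacity is not reached. For quartic costs, the equations are

$$a_0(x+y)^4+a_1x^4=c_1,\qquad a_0(x+y)^4+a_2y^4=c_2.$$

The flows have degree 16 and group $C_4\wr S_4$. They are found by Ferrari's formula for $y/x$, followed by a fourth root. If the direct edge is replaced by a quartic Beckmann edge, the degree is still 16, but the group becomes $S_{16}$.

Return to the capacitated edge, and make the two parallel edges quadratic. The group is now $G(2,2,4)$, of order 192. The extra relation can be seen directly. With $u=(x+y)^2$ and $X_i=(c_i-a_0u^2)/a_i$, elimination gives

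$$(X_1-X_2)^2-2u(X_1+X_2)+u^2=0.$$

Both the leading and the constant coefficient of this quartic are squares.

**Remark 2.** For quartic costs and a used subnetwork with an inhomogeneous block of rank at least two, Corollary 2 excludes exact finite termination for almost all rational parameters in the regime. This applies to every method that starts from the rational data and uses arithmetic, comparisons, and roots of equations of degree below 16. The dual steps in [3] and exact line searches are such operations. The result gives no lower bound on the cost of approximate solutions.

**Remark 3.** An algebraic function with a nonsolvable monodromy group is not representable by quadratures [19]. In Corollary 3, allowing exponentials, logarithms, and integrals in addition to radicals therefore does not help.

**Remark 4.** Series-parallel networks are also exactly the undirected two-terminal networks immune to Braess's paradox [16]. Thus the same embedded bridge is responsible for the paradox and for the failure of radicals in Theorem 2. The assumption $p\ge3$ is necessary there, since (10) has degree four for $p=2$.

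**Remark 5.** Special parameter values can lower the degree. For example, two parallel quartic edges with equal coefficients $a_e$ lead to a cubic equation. We have not classified these exceptional values, and noninteger exponents are not covered.
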